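# Exact Simulation of Assemble-To-Order Systems with Total Order Service: Two Items per Order Are Easy, Three Are PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steady state of the lost-sales assemble-to-order system with total order service and individual exponential replenishments. The replenishment rate of an item is assumed nondecreasing in its number of outstanding units. If every order contains at most two items, a bounding chain gives exact samples at every load, in expected time polynomial in the total capacity and the ratios between rates. If orders may contain three items, it is PSPACE-complete to decide whether a given item is in stock with stationary probability at least $0.9$ or at most $0.1$. This holds with unit capacities and rates written in unary. We also prove, with no complexity assumption, that such systems with $I$ items can have mixing time at least $\exp(I^c)$ for a constant $c>0$.

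## 1 Introduction

In an Assemble-To-Order (ATO) system, each customer requests a set of items. Under total order service (TOS), the request is lost unless all of them are in stock. Song, Xu and Liu (1999) analyzed the Markovian version with individual replenishments by a matrix geometric method, whose cost is exponential in the number of items.

Bušić and Coupechoux (2014) proposed exact simulation as a way around this cost. They showed that with three or more item types, their event representation of the ATO-TOS chain preserves no nontrivial partial order. They computed envelopes for the chain. They also bounded its coupling time when the demand rate, summed over all items, is below the smallest replenishment rate. This leaves open whether the steady state can be sampled efficiently in general, by any method.

We show that the answer depends on the size of the orders.

- **At most two items per order.** With nondecreasing replenishment rates and a different representation of the service events, the envelopes meet in time polynomial in the capacities and rate ratios, at every load (Theorem 1). Larger orders are allowed under a load condition on each item.
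- **Three items per order.** Approximating the stationary availability of one item is PSPACE-complete, even with unit capacities and unary rates (Theorem 5). So there is no polynomial sampler, exact or approximate, unless PSPACE = BPP. There is no efficiently computable product form unless the polynomial hierarchy collapses (Corollary 9). Slow mixing holds unconditionally (Theorem 10).

| Orders | Load | Steady state of ATO-TOS |
|---|---|---|
| Any size | Total demand below every replenishment rate | Polynomial coupling time (Bušić and Coupechoux) |
| At most two items | Arbitrary | Polynomial exact sampling (Section 3) |
| At most three items | Arbitrary | PSPACE-complete (Section 5) |

*Table 1. Individual replenishments with nondecreasing rates; capacities and rates in unary.*

Our algorithm is the envelope version (Bušić, Gaujal and Vincent, 2008) of coupling from the past (Propp and Wilson, 1996). Its analysis uses a supermartingale that moves sufficiently often, a standard device (Luby, Randall and Sinclair, 2001; Huber, 2004). Removing items in pairs is also the mechanism of stochastic matching models. Perfect samplers for such models were given by Masanet and Moyal (2022) and, using sub-additivity, by Moyal, Bušić and Mairesse (2023).

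The closest hardness result concerns TOS with *joint* returns, that is, loss networks. These have a product form whose normalizing constant is #P-hard (Louth, Mitzenmacher and Kelly, 1994). The product form still allows their stationary probabilities to be approximated with an NP oracle. Our result shows that individual replenishments are harder, unless the polynomial hierarchy collapses.

Stronger lower bounds are known for richer models: optimal control of queueing networks (Papadimitriou and Tsitsiklis, 1999), random walks in an orthant with arbitrary rules on each face (Gamarnik, 2002), and chains specified by circuits (Bhatnagar, Bogdanov and Mossel, 2011). Stochastic reaction networks can compute when reactions create molecules (Soloveichik et al., 2008). Bajaj et al. (2026) study reachability for deleting reactions with explicit inhibitors.

An ATO-TOS system has no controller, no routing, and no transition triggered by the absence of another item. Items interact only by being removed together. Moreover, in steady state we cannot choose the initial condition. The two main steps of our proof are therefore a logic gate made of removals, and a computation that recovers from every state.

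Section 2 recalls the model and the envelope method. Section 3 treats orders of at most two items. Section 4 builds the gate, and Section 5 uses it to prove the lower bounds. These two sections are independent of Section 3. Section 6 concludes.

## 2 The ATO-TOS model and the method of envelopes

### 2.1 Model description

There are $I$ items with capacities $C_i\ge1$, and we write $|C|=\sum_iC_i$. In state $x\in\prod_i\{0,\dots,C_i\}$, item $i$ has $x_i$ units in replenishment and $C_i-x_i$ in stock. Let $e_A$ be the indicator vector of a set $A$. The transitions are as follows.

- An order for $A$ arrives at rate $\lambda_A$. If $x_i<C_i$ for all $i\in A$, the state becomes $x+e_A$. Otherwise the order is lost.
- The state becomes $x-e_{\{i\}}$ at rate $\mu_i(x_i)$.

Throughout, we assume
$$0=\mu_i(0)<\mu_i(1)\le\dots\le\mu_i(C_i)=:\beta_i .$$
This covers single-server, multi-server and infinite-server replenishment, which coincide when $C_i=1$. A system is specified by its capacities, its replenishment rates and the list of orders with $\lambda_A>0$. State $0$ is reachable from every state, so there is a unique stationary distribution $\pi$.

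### 2.2 Bounding interval chains

Represent the uniformized chain by i.i.d. events acting on all states. The envelope of an event maps an interval $[m,M]$, for the product order, to the smallest interval containing its image.

The Envelope Perfect Sampling Algorithm (EPSA) applies the last $t$ events before time $0$ to $[0,C]$. It doubles $t$ until the result is a single point. If it stops almost surely, that point has law $\pi$ (Bušić, Gaujal and Vincent, 2008). The smallest successful $t$ has the same law as the time $\tau$ at which the forward envelope chain becomes a point. Hence EPSA makes $O(\mathbb E[\tau])$ envelope updates on average.

## 3 Orders of at most two items

### 3.1 Event representation and envelopes

Set
$$\Lambda=\sum_A\lambda_A+2\sum_i\beta_i,\qquad \nu=\min_i\ \min_{1\le k\le C_i}\frac{\mu_i(k)}{k}.$$

**Arrivals.** An order for $A$ has probability $\lambda_A/\Lambda$. Its envelope is computed in Section 4.2 of Bušić and Coupechoux (2014). If $m_i=C_i$ for some $i\in A$, the interval is unchanged. Otherwise, with $S=\{i\in A:M_i=C_i\}$,
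$$M'=M+e_{A\setminus S},\qquad m'=\begin{cases}m+e_A&\text{if }S=\emptyset,\\ m+e_S&\text{if }|S|=1,\\ m&\text{if }|S|\ge2.\end{cases}\tag{1}$$

**Services.** With probability $2\beta_i/\Lambda$, select item $i$ and draw independent uniform variables $\omega,\omega'$ on $[0,1)$. Decrease $x_i$ by one if
$$(\omega+x_i\omega')\bmod 1<\mu_i(x_i)/(2\beta_i).$$
This gives the correct rates, and the decisions at two distinct values of $x_i$ are independent. The event depends only on $x_i$ and lowers it by at most one. It is therefore monotone, and its envelope is obtained by applying it to $m$ and $M$.

A service update takes $O(1)$ arithmetic operations, and an arrival update takes $O(|A|)$.

### 3.2 Bound for the coupling time

**Theorem 1.** *Suppose that for every item $i$,*
$$\sum_{A\ni i}(|A|-2)\lambda_A\le\mu_i(C_i)-\mu_i(C_i-1).\tag{2}$$
*Then $\mathbb E[\tau]\le2\Lambda|C|/\nu$. In particular, this bound holds for all demand rates when every order has at most two items.*

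*Proof.* Let $d=\sum_i(M_i-m_i)\ge1$ be the width of the current interval, and let $\Delta$ be its change in one step. Put $J=\{i:m_i<M_i=C_i\}$.

In the three cases of (1), an order changes the width by $0$, $|A|-2$ and $|A|-|S|$ respectively. In each case, and also when the interval is unchanged, the change is at most $(|A|-2)|A\cap J|$.

Services of item $i$ contribute $-(\mu_i(M_i)-\mu_i(m_i))/\Lambda$ to $\mathbb E[\Delta]$. This is never positive, and for $i\in J$ it is at most $-(\mu_i(C_i)-\mu_i(C_i-1))/\Lambda$. Thus (2) gives $\mathbb E[\Delta]\le0$.

If $m_i<M_i$, a service of $i$ leaves $m_i$ unchanged with probability at least $1/2$, independently of its effect on $M_i$. Therefore
$$\mathbb P(\Delta=-1)\ge\sum_{i:\,m_i<M_i}\frac{\mu_i(M_i)}{2\Lambda}\ge\frac{\nu d}{2\Lambda}.$$

Define $s_k=\sum_{l=k}^{|C|}1/l$, with $s_{|C|+1}=0$, and $g(d)=s_1+\dots+s_d$. Then $g$ is concave, $g(0)=0$ and $g(|C|)=|C|$. By concavity and the identity $s_d=s_{d+1}+1/d$,
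$$g(d+\Delta)-g(d)\le s_{d+1}\Delta-\tfrac1d\mathbf 1\{\Delta=-1\}.$$
So $g$ has drift at most $-\nu/(2\Lambda)$ until time $\tau$. Optional stopping gives the result. ∎

**Remark 2.** The change of representation is needed. Take three single-server items of rate $1$ and common capacity $C$, and give each pair the demand rate $6$. Suppose, as in Bušić and Coupechoux (2014), that a service of $i$ acts in all states with $x_i>0$. Then the trajectories started from the stock vectors $(0,0,0)$ and $(1,0,0)$ keep total stocks of opposite parity until some stock reaches $C$.

In terms of the stocks $s_i$, the function $s_1-\frac34\mathbf 1\{s_2+s_3>0\}$ has continuous-time drift at most $-1/2$ whenever $s_1\ge1$. Its jumps and jump rates are bounded. By Hajek's (1982) drift bound and symmetry, reaching $C$ takes time $e^{\Omega(C)}$ with high probability, and so does coupling.

## 4 A switching element

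From now on all capacities equal $1$. The construction has a large integer parameter $n$, and $R=n^{10}$. All constants, including those in $O(\cdot)$, are absolute, and $n$ is assumed larger than a suitable constant.

### 4.1 Description

A *pool* is a set of items with a common replenishment rate. A *link* of strength $a$ from pool $P$ to pool $P'$ consists of all orders made of one item of $P$ and two items of $P'$, each with rate $2a/n^2$. If the pools have $ny$ and $ny'$ items in stock, these orders are filled at total rate $n\phi$, where
$$\phi=a\,y\,y'(y'-1/n)$$
is called the *flux* of the link.

Through a link, a pool can exhaust another pool whose supply is larger. This gives amplification, with a threshold effect like that of molecular titration (Buchler and Louis, 2008). However, our estimates for a chain of links need each link to be much stronger than the next, which is impossible around a cycle. The sensor–relay pairs below reset this hierarchy.

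Let $B=2000$ and $\varepsilon=1/100$. An *element* with parameter $r\in\{1,R\}$ contains:

- $Bn$ *sensors*, with replenishment rate $1$;
- a pool $P_0$ of $Bn$ *relays*, with rate $\varepsilon$, matched one-to-one with the sensors;
- a *reservoir* $P_1$ of $26rn$ items, with rate $1/r$;
- for $2\le k\le13$, a pool $P_k$ of $\sigma_kn$ items with rate $1$, where $\sigma_k=2^{k-2}+1$.

Each sensor and its relay form a two-item order of rate $L$, chosen below. For $0\le k\le12$ there is a link of strength $a_k$ from $P_k$ to $P_{k+1}$.

A *network* is a loopless directed graph on at most $n$ elements, with in-degrees and out-degrees at most $2$. The pool $P_{13}$ of an element is its *output*. It has a link of strength $a_{13}$ to the sensors of each successor, and is called an *input* of that successor.

The strengths are defined backwards from $\delta_{14}=1$ by
$$a_k=10^5\delta_{k+1}^{-3},\qquad\delta_k=10^{-9}/a_k .$$
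Let $\Lambda_0$ be the sum of all replenishment rates and all three-item order rates in the network, and set $L=n\lceil\Lambda_0\rceil$. The numbers of items and orders are polynomial in $n$. Multiplying all rates by $100R$ makes them polynomially bounded integers and does not change $\pi$.

### 4.2 Drift conditions

For $k\ge1$, let $ny_k$ be the stock of $P_k$. The pool is *high* if $y_k\ge1/4$ and *low* if $y_k\le\delta_k$. A link from a low pool has flux at most $10^{-9}\cdot2049^2<0.005$.

Let $np$ count the pairs with only the sensor in stock, and $nu$ those with only the relay in stock. Put $z=B-p-u$. A pair is *complete* if both items are in stock. A state is *plain* for an element if neither it nor its successors have a complete pair.

A dot denotes the generator applied to a function of the state. In plain states,
$$\begin{aligned}
\dot p&=z-\varepsilon p-2\phi_{\rm in},&\qquad\dot y_1&=26-y_1/r-2\phi_0-\phi_1,\\
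\dot u&=\varepsilon z-u-\phi_0,&\dot y_k&=\sigma_k-y_k-2\phi_{k-1}-\phi_k\quad(k\ge2).
\end{aligned}$$
Here $\phi_k$ is the total flux of the links from $P_k$, and $\phi_{\rm in}$ is that of the links into the sensors.

Let $y_{14}$ be the sum of the variables $p$ of the successors, and set
$$Z=B-p+2u,\qquad Y=y_1-2u-y_2/2 .$$

Each row of Table 2 makes two assertions about plain states that satisfy $H$ and $W\ge\theta$. First, $\dot W\le d$. Second, the transitions that increase $W$ have total rate $O(n)$.

| Row | $W$ | $H$ | $\theta$ | $d$ |
|---|---|---|---|---|
| 1 | $y_k$ | $P_{k-1}$ high | $\delta_k/2$ | $-1$ |
| 2 | $p$ | some input high | $1/2$ | $-1$ |
| 3 | $y_{k+1}/2-y_k$ | $P_{k-1}$ low | $-1/3$ | $-1/7$ |
| 4 | $Z$ | all inputs low | $90$ | $-4$ |
| 5 | $-Y$ | no condition | $-r$ | $16$ |
| 6 | $-Y$ | $Z\le100$ | $-r$ | $-22$ |
| 7 | $y_1$ | no condition | $0$ | $26$ |
| 8 | $y_1-\frac32u$ | $p\le1$ | $\delta_1/4$ | $-3$ |
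| 9 | $y_1$ | $y_1-\frac32u\le\delta_1/3$ | $\delta_1/2$ | $-1$ |

*Table 2. Drift conditions. In rows 1 and 3, $2\le k\le13$.*

We verify the drifts.

- *Rows 1 and 2.* The incoming flux is at least $a_{k-1}\delta_k^2/32\ge3125$, with $k=14$ for row 2. The supply is at most $2049$.
- *Row 3.* The flux $\phi_k$ cancels and $\sigma_k-\sigma_{k+1}/2=1/2$. Hence $\dot W\le-\frac12-W+0.01<-\frac17$. For $k=13$, use $\dot y_{14}\le2B-y_{14}-2\phi_{13}$ and $\sigma_{13}-B\ge1/2$.
- *Row 4.* Since $z+2u\ge Z/2$, we have $\dot Z\le-(z+2u)+2\varepsilon B+2\phi_{\rm in}\le41-Z/2$.
- *Rows 5 and 6.* Both $\phi_0$ and $\phi_1$ cancel, and $\dot Y\ge25-2\varepsilon z-Y/r$. We always have $\varepsilon z\le20$, and $\varepsilon z\le1$ if $Z\le100$.
- *Row 7.* This is immediate.
- *Row 8.* Here $y_1\ge\delta_1/4$, so $\phi_0\ge a_0u\delta_1^2/32\ge4u$. Thus $\dot W\le26-\frac32\varepsilon(B-p)+\frac32(1+\varepsilon)u-\frac12\phi_0\le-3$.
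- *Row 9.* Here $u\ge\delta_1/9$, so $\phi_0\ge a_0\delta_1^3/72>1000$.

For the second assertion, replenishments in an element have total rate $O(n)$. In plain states, links increase $W$ only in rows 3 and 4, and those links come from low pools.

Fix $\eta=\delta_1/100$. A time interval is *regular* if, for every element and every row,
$$W(t)-W(s)\le(d+\eta)(t-s)+\eta\tag{3}$$
on each subinterval $[s,t]$ such that $H$ and $W\ge\theta$ hold throughout $[s,t)$.

**Lemma 3.** *There is a constant $c>0$ such that, from any initial state, $[0,T]$ is regular with probability at least $1-(T+1)e^{-cn}$.*

The proof, which also handles states that are not plain, is in Appendix A.

### 4.3 Behavior of an element

We call $y=y_1$ the *level* of the element.

**Lemma 4.** *There is a constant $D$ such that the following hold on every regular interval $[s,t]$, with $h=t-s$.*

*(a) $\min\{y(s),r\}-17h-D\le y(t)\le y(s)+27h+D$.*

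*(b) If $y\ge1/4$ on $[s,t)$ and $h\ge D$, the output is high at time $t$.*

*(c) If all inputs are low on $[s,t)$, then $y(t)\ge\min\{y(s)+21h,r\}-D$. If also $h\ge D$, the output is high at time $t$ and $p(t)\ge1900$.*

*(d) If some input is high at each time of $[s,t)$, then $y(t)\le(y(s)-2h)^++D$. If also $h\ge y(s)/2+D$, the output is low at time $t$ and $p(t)\le1$.*

*Proof.* Suppose the condition $H$ of a row holds on $[s,t)$. Apply (3) from the last upward crossing of $\theta$, or from $s$ if there is none. Jumps are $O(1/n)$, so
$$W(t)\le\begin{cases}\max\{\theta,\ W(s)+(d+\eta)h\}+2\eta&\text{if }d<0,\\ \max\{\theta,W(s)\}+(d+\eta)h+2\eta&\text{if }d>0.\end{cases}$$
In particular, if $d<0$ and $W(s)-\theta$ is at most a constant, then $W\le\theta+2\eta$ after a constant delay, for as long as $H$ holds.

(a) Use rows 5 and 7, together with $0\le y-Y\le2B+1$.

(b) By rows 1 and 3, a pool that stays high makes the next pool low after a constant delay, and a pool that stays low makes the next one high. After twelve such steps, the output copies a reservoir that stays high or stays low.

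(c) Row 4 gives $Z\le100$, and hence $p\ge1900$, from a time $s'=s+O(1)$ on. Row 6 then gives
$$Y(t)\ge\min\{r,\ Y(s')+21(t-s')\}-2\eta .$$
Combined with (a) on the initial stretch, this is the stated bound. Since $Y(s')\ge-2B-1$ and $r\ge1$, it also gives $y\ge1/4$ after a constant delay. Now apply (b).

(d) Row 2 gives $p\le1$ after a constant delay. Row 8 and (a) then give
$$y(t)-\tfrac32u(t)\le\max\{\delta_1/3,\ y(s)-2h+O(1)\}.$$
This implies the stated bound, because $u\le B$. From time $s+y(s)/2+O(1)$ on, the condition of row 9 holds and $y=O(1)$. After a further constant delay the reservoir stays low, and then so does the output. ∎

An element with $r=1$ has $y\le26$. By (c) and (d), it computes the NOR of its inputs with delay at most $D+13$. We call it a *gate*. An element with $r=R$ is called a *register*.

## 5 Orders of three items

**Theorem 5.** *Consider ATO-TOS systems with unit capacities, orders of two or three items, and integer rates written in unary. Given such a system and an item $i$, it is PSPACE-complete to distinguish $\pi(x_i=0)\ge0.9$ from $\pi(x_i=0)\le0.1$.*

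### 5.1 Description of the network

Fix a language in PSPACE and an input. Let $b^*=1$ if the input is accepted, and $b^*=0$ otherwise. In polynomial time we can build a Boolean circuit $G:\{0,1\}^\ell\to\{0,1\}^\ell$ such that
$$G^k(w)_1=b^*\qquad\text{for all }w\text{ and all }k\ge2^\ell.\tag{4}$$

To do so, let a word consist of an answer bit, a machine configuration, and a cyclic counter whose period exceeds twice the running time. The map $G$ increments the counter. When the counter is zero, it resets the configuration to the initial one. Otherwise it performs one machine step, leaving halted and malformed configurations fixed. At the last counter value it copies the verdict to the answer bit. After two periods this bit is permanently correct.

The network has $6\ell$ registers $(j,i,b)$, with $j\in\mathbb Z/3\mathbb Z$, $1\le i\le\ell$ and $b\in\{0,1\}$. Those with first index $j$ form *bank* $j$. The registers $(j,i,0)$ and $(j,i,1)$ are *twins*. A word $w$ is represented in bank $j$ by the set
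$$\langle j,w\rangle=\{(j,i,w_i):1\le i\le\ell\}.$$

This is the usual dual-rail encoding. By De Morgan's laws there are monotone circuits $G_{j,i,b}$, reading a subset of bank $j$, whose value at $\langle j,w\rangle$ is $\mathbf 1\{G(w)_i=b\}$.

For a register $\rho=(j,i,b)$ and a set $\mathcal S$ of registers, let $\chi_\rho(\mathcal S)=1$ if at least one of the following holds, and $\chi_\rho(\mathcal S)=0$ otherwise:

1. $\mathcal S$ contains the twin of $\rho$;
2. $\mathcal S$ meets bank $j+1$;
3. $G_{j-1,i,1-b}(\mathcal S)=1$.

Rule 2 is a three-cycle of inhibitions, as in the repressilator of Elowitz and Leibler (2000). Our registers fill faster than they drain, so the oscillation grows, much as in the unstable network of Rybko and Stolyar (1992).

We add one gate, the *readout*. Its function $\chi$ equals $1$ when $\mathcal S$ contains one of the three registers $(j,1,1)$.

Each $\chi$ is a monotone circuit in the register outputs. We implement it with gates and use the result as the only input of the corresponding element. AND, OR and copying each take a constant number of NOR gates. We take $n$ to be a large constant multiple of $\ell^2$ plus the size of $G$. Then there are at most $n$ elements, the delay through any circuit is at most $n-D$, and $2^\ell\le e^{cn/2}$.

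### 5.2 Evolution on a regular interval

In this subsection all times lie in one regular interval. A register is *large* if its level is at least $20n$. Let $\mathcal L(t)$ be the set of large registers. We say that $\rho$ is *inhibited* at time $t$ if $\chi_\rho(\mathcal L(t))=1$.

By Lemma 4(a) and (b), a register that is large at time $t$ has a high output on $[t+D,t+n]$. In a monotone circuit, a value $1$ is forced by the inputs equal to $1$, and a value $0$ by those equal to $0$. This gives two rules, valid for the registers and the readout.

- **(I)** If $\rho$ is inhibited at time $t$, its input is high at time $t+n$.
- **(II)** If all registers outside $\mathcal S$ have low outputs on $[t,t+n]$ and $\chi_\rho(\mathcal S)=0$, the input of $\rho$ is low at time $t+n$.

Suppose a register $\rho$ is inhibited throughout $[s,s+h)$. Use Lemma 4(a) for the first $n$ time units, and then (I) with Lemma 4(d). We obtain
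$$y_\rho(s+h)\le(y_\rho(s)+30n-2h)^++D,\tag{5}$$
and the output is low at time $s+h$ if $h\ge y_\rho(s)/2+16n$. Levels never exceed $26R$. So a register inhibited for a time $14R$ is no longer large, and its output is low.

A *phase* is a pair $(j,w)$. Its *old* registers are $\langle j,w\rangle$, its *new* registers are $\langle j+1,G(w)\rangle$, and all others are *strays*.

Let $U$ and $U'$ be the minimum levels of the old and new registers, each truncated at $R$. Let $S$ be the maximum level of a stray. Define the potentials
$$V_{j,w}=U+U'-20S,\qquad V=\max_{j,w}V_{j,w}.$$

The phase is *active* if all old registers are large, or if all new registers and at least one old register are large. We use two facts.

First, *the strays of an active phase are inhibited.* If all old registers are large, rules 1, 3 and 2 apply to the strays of banks $j$, $j+1$ and $j+2$ respectively. In the other case, rules 2, 1 and 2 apply.

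Second, if $\mathcal S$ consists of the old and new registers, then $\chi_\rho(\mathcal S)=0$ for every new register $\rho$.

**Lemma 6.** *If $(j,w)$ is active on $[s,t)$ and $h=t-s$, then*
$$V_{j,w}(t)\ge\min\{V_{j,w}(s)+4h,\ R\}-O(n).$$

*Proof.* By Lemma 4(a), each of $U$ and $U'$ decreases by at most $17h+D$. Put $h_0=S(s)/2$.

If $h\le h_0+17n$, then (5) gives $S(t)\le S(s)-2h+O(n)$. The potential therefore gains at least $40h-34h-O(n)$.

Otherwise $S(t)\le D$, and all strays have low outputs from time $s+h_0+16n$ on. By (II), the new registers have low inputs from time $s+h_0+17n$ on. Lemma 4(a) and (c) give
$$U'(t)\ge\min\{U'(s)-17h_0+21(h-h_0),\ R\}-O(n).$$
If this minimum is $R$, the claim follows from $U(t)\ge0$. If not, then
$$V_{j,w}(t)\ge U(s)+U'(s)+4h-38h_0-O(n),$$
and $U(s)+U'(s)=V_{j,w}(s)+40h_0$. ∎

**Lemma 7.** *Let $[0,T]$ be regular and $V_{j,w}(0)\ge n^2$. Then $[0,T]$ splits into consecutive intervals indexed by $k=0,1,\dots$, each of length at most $30R$, such that $(j+k,G^k(w))$ is active on the $k$-th interval. The first interval may be empty. Moreover,*
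$$V(T)\ge\min\{V_{j,w}(0)+3T,\ R\}-O(n).$$

*Proof.* Suppose a phase has potential at least $n^2/2$ at time $s$. Let $t\ge s$ be the first time at which it is not active.

By Lemma 6, its potential at $t$ is at least $n^2/2-O(n)$. Inactivity gives $U(t)<20n$, so $U'(t)\ge n^2/3$. Thus all new registers are large at $t$, and inactivity implies that no old register is large.

Every stray of the next phase is an old register or a stray of the present one. At time $t$, the next phase therefore has potential at least
$$U'-20\max\{S,20n\}\ge(U+U'-20S)-420n .$$
Its old registers have level at least $n^2/3$. By Lemma 4(a), it stays active for a time at least $n^2/60$, or until $T$.

Let $t_1<t_2<\dots$ be the successive handover times. Let $\kappa n$ bound the loss in Lemma 6 plus the loss $420n$. Since $t_{k+1}-t_k\ge n^2/60\ge\kappa n$, induction shows that phase $k$ starts with potential at least
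$$\min\{V_{j,w}(0)+3t_k,\ R\}-\kappa n\ge n^2/2 .$$
So the argument can be iterated. One more application of Lemma 6 gives the bound at time $T$.

It remains to bound the length of an active phase. After a time $14R$, its strays have low outputs. By (II) and Lemma 4(c), after a further time $O(n)$ the new registers are large, and they remain so. They inhibit the old registers by rule 2. After another $14R$, no old register is large. The total is less than $30R$. ∎

### 5.3 The stationary regime

Lemma 7 says nothing about states of small potential, where the chain could remain for a very long time. We show that leaving these states is much more likely than returning to them.

**Lemma 8.** *Let $\mathcal G=\{V\ge R/2\}$. Then $\pi(\mathcal G)=1-o(1)$ as $n\to\infty$, uniformly in $G$.*

*Proof.* Write $X_t$ for the chain. We prove that
$$\mathbb P_x(X_{30R}\in\mathcal G)\ge e^{-O(n^4)}\quad\text{for all }x,\tag{6}$$
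$$\mathbb P_x(X_{30R}\notin\mathcal G)\le n^{O(1)}e^{-n^5}\quad\text{for }x\in\mathcal G.\tag{7}$$
In stationarity, the probabilities of passing from $\mathcal G$ to its complement and from the complement to $\mathcal G$ between times $0$ and $30R$ are equal. So (6) and (7) imply the lemma.

*Step 1: conflicts disappear.* Call a register *heavy* if its level exceeds $52n$. Suppose $[0,28R]$ is regular, and let $t\in[14R,28R]$.

Suppose two twins are large at time $t$. Let $[s,t]$ be the maximal interval ending at $t$ on which both are large. Both are inhibited there, so $t-s<14R$ and $s>0$. One of them has just become large at time $s$, so its level is then at most $20n+1$. By (5), it is not heavy at time $t$. Hence two twins are never both heavy during $[14R,28R]$.

When every bank contains a large register, all registers are inhibited. The same argument, applied to the maximum level in each bank, shows that at most two banks contain a heavy register at time $t$.

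Suppose exactly two banks do so throughout $[14R,28R]$. A transition changes at most one level, so these are always the same banks, say $j$ and $j+1$. Bank $j$ is then inhibited for a time $14R$, which is a contradiction.

By Lemma 3, with probability $1-o(1)$ there is thus a first time $\sigma\le28R$ at which all heavy registers belong to a single set $\langle j,w\rangle$.

*Step 2: restarting.* Give each item an independent Poisson replenishment clock. These clocks have total rate $O(n^2)$. Consider the event that during $[\sigma,\sigma+n^2]$ none of them rings, except in the reservoirs of $\langle j,w\rangle$. It has conditional probability at least $e^{-O(n^4)}$.

On this event no other level increases. Each reservoir of $\langle j,w\rangle$ loses only $O(n)$ items, because every order involving it consumes a relay or an item of $P_2$. It is replenished at rate at least $25n$ while its level is at most $R$. So, with conditional probability $1-o(1)$, all these reservoirs end with level at least $2n^2$. Then
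$$V\ge2n^2-20\cdot52n\ge n^2 .$$
The time remaining until $30R$ is at least $R$. Lemmas 3 and 7 now give (6).

*Step 3: persistence.* Start in $\mathcal G$, and divide $[0,30R]$ into $30n^8$ blocks of length $n^2$.

The number of replenishments in a block is dominated by a Poisson variable of mean $O(n^4)$. It exceeds $n^5$ with probability at most $e^{-n^5}$. When it does not, the counting argument of Step 2 shows that every level, and hence $V$, changes by $O(n^4)$ during the block.

Given the past, a block is irregular with probability at most $q=(n^2+1)e^{-cn}$. The probability of at least $n^5$ irregular blocks is therefore at most $(30n^8q)^{n^5}\le e^{-n^5}$.

Exclude these events. By Lemma 7, a regular block that starts with potential $V\ge n^2$ ends with potential at least $\min\{V+2n^2,0.9R\}$. The irregular blocks together cost $O(n^9)=o(R)$. By induction, at the end of any block,
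$$V\ge\min\{R/2+2kn^2,\ 0.9R\}-O(n^9)\ge n^2,$$
where $k$ is the number of regular blocks so far. At time $30R$ this gives $V\ge R/2$, which proves (7). ∎

### 5.4 Proof of Theorem 5

Start the chain from $\pi$, and let $T=30R(2^\ell+1)$. By Lemmas 3 and 8, with probability $1-o(1)$ we have $V(0)\ge n^2$ and $[0,T]$ is regular. By Lemma 7 and (4), at each time of $[T-30R,T]$ there is then an active phase whose old and new words both have first bit $b^*$.

- If $b^*=1$, one of the registers $(j,1,1)$ is large at each such time. By (I) and Lemma 4(d), the readout has $p(T)\le1$.
- If $b^*=0$, these three registers are strays, and so are inhibited, throughout. Their outputs are low from time $T-16R$ on. By (II) and Lemma 4(c), the readout has $p(T)\ge1900$.

Let $i$ be a sensor of the readout. Its pair becomes complete at rate at most $1$ and stops being complete at rate at least $L$. So it is complete with stationary probability at most $1/L$. The pairs of the readout are exchangeable under $\pi$, and $X_T$ has law $\pi$. Hence
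$$\pi(x_i=0)=\mathbb E[p(T)]/B+O(1/L).$$
This is at most $1/2000+o(1)$ if $b^*=1$, and at least $0.95-o(1)$ if $b^*=0$. The system has polynomial size with unary rates and is built in polynomial time. This proves hardness.

For membership in PSPACE, note that $\pi$ solves a nonsingular linear system of dimension $2^I$ whose entries are computable in polynomial time. Integer determinants can be computed in space polylogarithmic in the size of the matrix (Berkowitz, 1984; Borodin, 1977). Cramer's rule therefore lets us compare $\pi(x_i=0)$ with $1/2$ in polynomial space. ∎

### 5.5 Consequences

**Corollary 9.** *Consider the systems of Theorem 5.*

1. *If some algorithm samples within total variation distance $1/4$ of $\pi$ in expected polynomial time, then PSPACE = BPP.*
2. *If $\pi$ is proportional to a nonnegative rational weight computable in polynomial time from the system and the state, then PSPACE = BPP$^{\rm NP}$ and the polynomial hierarchy collapses.*

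*Proof.* In case 1, item $i$ is in stock in the sample with probability at least $0.65$ or at most $0.35$. Truncate the running time and take a majority over independent runs.

In case 2, $\pi(x_i=0)$ is a ratio of two sums of polynomial-time computable nonnegative weights. Such sums can be approximated within a factor $1.01$ in randomized polynomial time with an NP oracle (Stockmeyer, 1985). ∎

**Theorem 10.** *There are a constant $c'>0$ and ATO-TOS systems with arbitrarily many items $I$, unit capacities, orders of at most three items and integer rates at most $I^{O(1)}$, whose total variation mixing time is at least $\exp(I^{c'})$.*

*Proof.* Take $\ell=1$, let $G$ be the identity, and let $n\to\infty$. For $b\in\{0,1\}$, start with the reservoir of $(0,1,b)$ full and nothing else in stock. Then $V_{0,b}=R$.

Apply the argument of Section 5.4 with $T=e^{cn/2}$. With probability $1-o(1)$, the readout has $p(T)\le1$ if $b=1$ and $p(T)\ge1900$ if $b=0$. The two laws at time $T$ are thus at distance $1-o(1)$. Finally, $n\le I\le n^{O(1)}$, and making the rates integral rescales time by a polynomial factor. ∎

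Coupling times bound mixing times from above. So no event representation makes coupling from the past efficient on these systems.

## 6 Further remarks and conclusions

With individual replenishments at nondecreasing rates, the maximal order size determines the worst-case complexity of the ATO-TOS steady state. A two-item order can move uncertainty from one item to another but cannot increase it. A three-item order can double it, and this is enough to sustain an arbitrary polynomial-space computation in steady state.

The lower bounds are worst-case statements. Our instances have very large constants, polynomially large ratios between rates, and items that belong to polynomially many orders. We have not proved hardness when the load per item, or the number of orders per item, is bounded. The common assumption that there are only $O(I)$ order types does not help, since it can be met by adding independent dummy items.

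With unit capacities and orders of at most three items, condition (2) holds whenever the total demand rate of each item is at most its replenishment rate. Locating the onset of hardness above this load remains open.

## Appendix A. Proof of Lemma 3

Fix an element and a row of Table 2. Let $E$ be the set of states satisfying $H$ and $W\ge\theta$. Let $nv$ be the number of complete pairs in the element and its successors, so that $0\le v\le3B$. Put $\widetilde W=W+\zeta v$, where $0<\zeta\le\eta/(9B)$ is a small constant.

Write $q(x,x')$ for the transition rates and $\Delta=\widetilde W(x')-\widetilde W(x)$. We claim that for small enough constants $\zeta,\gamma>0$ and large $n$,
$$\sum_{x'}q(x,x')\big(e^{\gamma n\Delta}-1\big)\le\gamma n(d+\eta)\qquad\text{for all }x\in E.\tag{8}$$

For a suitable constant $K$, every transition has $|n\Delta|\le K$. In plain states of $E$, Table 2 also gives
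$$\sum q\,\Delta\le d+K\zeta,\qquad\sum q\,\Delta^+\le K,$$
because only replenishments create complete pairs. We take $\gamma K\le1$.

*Plain states.* For $|\xi|\le\gamma K$ we have $e^\xi-1\le\xi+\gamma K|\xi|=(1-\gamma K)\xi+2\gamma K\xi^+$. The left side of (8) is thus at most
$$\gamma n\big[(1-\gamma K)(d+K\zeta)+2\gamma K^2\big].$$
This gives (8) when $\zeta$ and $\gamma$ are small.

*Other states.* Some pair counted by $v$ is complete. Its order is filled at rate $L$, leaves $W$ unchanged and lowers $v$ by $1/n$. No two-item order increases $\widetilde W$. All other transitions have total rate at most $\Lambda_0$. The left side of (8) is therefore at most
$$-L(1-e^{-\gamma\zeta})+2\Lambda_0 .$$
Since $L\ge n\Lambda_0$ and $\Lambda_0\ge n$, this is $-\Omega(n^2)$, and (8) follows.

Now define
$$\Gamma(t)=\sum_{0<s\le t}\mathbf 1\{X_{s-}\in E\}\big(\widetilde W(X_s)-\widetilde W(X_{s-})\big)-(d+\eta)\int_0^t\mathbf 1\{X_s\in E\}\,ds .$$
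By (8), $e^{\gamma n\Gamma}$ is a supermartingale. After any stopping time, $\Gamma$ ever rises by more than $\eta/3$ with conditional probability at most $e^{-\gamma\eta n/3}$.

Apply this at every jump time in $[0,T]$ and at every multiple of $\eta/100$ in $[0,T]$. The expected number of these times is at most $n^{O(1)}(T+1)$. Between two consecutive ones, $\Gamma$ moves by at most $\eta/3$, since $|d+\eta|\le27$. So, outside an event of probability $n^{O(1)}(T+1)e^{-\gamma\eta n/3}$,
$$\Gamma(t)-\Gamma(s)\le2\eta/3\qquad\text{for all }0\le s\le t\le T.$$
Since $0\le\widetilde W-W\le\eta/3$, this implies (3). A union bound over the $O(n)$ choices of element and row completes the proof. ∎

## References

- Bajaj, D., Fu, B., Knobel, R., Luchsinger, A., Massie, A., Santos, P., Santos, R., Schweller, R., Tomai, E. and Wylie, T. (2026). Reachability with restricted reactions in inhibitory chemical reaction networks. arXiv:2604.17510.
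- Berkowitz, S. (1984). On computing the determinant in small parallel time using a small number of processors. *Inform. Process. Lett.* 18.
- Bhatnagar, N., Bogdanov, A. and Mossel, E. (2011). The computational complexity of estimating MCMC convergence time. *RANDOM*.
- Borodin, A. (1977). On relating time and space to size and depth. *SIAM J. Comput.* 6.
- Buchler, N. and Louis, M. (2008). Molecular titration and ultrasensitivity in regulatory networks. *J. Mol. Biol.* 384.
- Bušić, A. and Coupechoux, E. (2014). Exact simulation for assemble-to-order systems. arXiv:1402.5391.
- Bušić, A., Gaujal, B. and Vincent, J.-M. (2008). Perfect simulation and non-monotone Markovian systems. *Valuetools*.
- Elowitz, M. and Leibler, S. (2000). A synthetic oscillatory network of transcriptional regulators. *Nature* 403.
- Gamarnik, D. (2002). Computing stationary probability distributions and large deviation rates for constrained random walks. The undecidability results. arXiv:math/0204268.
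- Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14.
- Huber, M. (2004). Perfect sampling using bounding chains. *Ann. Appl. Probab.* 14.
- Louth, G., Mitzenmacher, M. and Kelly, F. (1994). Computational complexity of loss networks. *Theoret. Comput. Sci.* 125.
- Luby, M., Randall, D. and Sinclair, A. (2001). Markov chain algorithms for planar lattice structures. *SIAM J. Comput.* 31.
- Masanet, T. and Moyal, P. (2022). Perfect sampling of stochastic matching models with reneging. arXiv:2202.09341.
- Moyal, P., Bušić, A. and Mairesse, J. (2023). On the sub-additivity of stochastic matching. arXiv:2305.00187.
- Papadimitriou, C. and Tsitsiklis, J. (1999). The complexity of optimal queuing network control. *Math. Oper. Res.* 24.
- Propp, J. and Wilson, D. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9.
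- Rybko, A. and Stolyar, A. (1992). Ergodicity of stochastic processes describing the operation of open queueing networks. *Probl. Inf. Transm.* 28.
- Soloveichik, D., Cook, M., Winfree, E. and Bruck, J. (2008). Computation with finite stochastic chemical reaction networks. *Natural Computing* 7.
- Song, J.-S., Xu, S. and Liu, B. (1999). Order-fulfillment performance measures in an assemble-to-order system with stochastic leadtimes. *Oper. Res.* 47.
- Stockmeyer, L. (1985). On approximation algorithms for #P. *SIAM J. Comput.* 14.
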